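# THE CONNECTIVITY COST OF SHARED COORDINATES AT FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $k$ generic symmetric actions on $m$ state units use one orthogonal basis, an exact representation takes $B_*=(k-1)m^2+m$ connections. Smaller budgets incur an error, but the known bounds on that error are exponentially far apart. We determine its order on the logarithmic scale. For Gaussian families, the least relative squared error at budget $B_*-\Delta$ is, with high probability, $k^{-\Theta(m^2/\Delta)}$ for every $1\le\Delta\le m^2/2$. The constants depend only on the size of a unit. Equivalently, the shared cost at a small tolerance $\varepsilon$ is $B_*-\Theta(m^2\log k/\log(1/\varepsilon))$, up to rounding. At the critical density and fixed $k$, the error is $e^{-\Theta(m)}$, where the previous upper bound was $O(1/m)$. For many actions and $\Delta\gg m$ we also find the leading constant of the exponent. The same laws hold for general real operators of every block width.

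## 1 INTRODUCTION

A world model keeps one state that all of its actions update. If the state is split into units, the cost of an action can be measured by the number of pairs of units that it connects. This number depends on the coordinates, and coordinates that suit one action need not suit another.

Anonymous (2026) computed the cost of sharing coordinates in a symmetric linear model. Their main theorem says that a generic family needs $km$ blocks in separate bases and exactly $B_*=(k-1)m^2+m$ blocks in a shared basis. It thus identifies the budgets at which the error vanishes. It leaves open how large the error is below $B_*$, and so how many connections are needed at a given accuracy.

We answer this question with matching bounds. A basis has only enough continuous parameters to remove $m^2-m$ blocks. However, there are exponentially many ways to choose the blocks. We show that this discrete freedom makes $\Delta$ further blocks very small, and we determine how small.

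Our contributions are the following.

- We strengthen the exact count to a two-sided error law, valid from one missing block to quadratically many. It gives the shared cost at every small tolerance.
- We find the leading constant of the exponent as the number of actions grows, for deficits much larger than $m$.
- We prove the same laws for general real operators. We also extend their exact shared count from even block widths to all block widths, for $m\ge4$.

## 2 BACKGROUND & MOTIVATION

Joint diagonalization and joint block diagonalization compute a basis that simplifies several matrices when the matrices have common structure (Cardoso & Souloumiac, 1996; Maehara & Murota, 2011). Work on zero patterns asks which entries a change of basis can always annihilate (An & Đoković, 2008). Our families have no common structure, and we ask for more small blocks than can be annihilated.

The closest work is Anonymous (2026), whose model we adopt. Their Theorems 2 and 5 bound the error below by $e^{-O(1/\delta)}$ at density $1-1/k-\delta$, a bound they describe as conservative. The argument for their Theorem 6 bounds it above by $O(1/m)$ at density $1-1/k$. Our lower bound refines their covering argument. It reaches deficits below $m$ and replaces a factor $k$ in the exponent by $\log k$. The matching upper bound is the main new result.

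Exponentially many discrete choices produce exponentially small errors in other problems, such as number partitioning (Karmarkar et al., 1986). Shmalo (2026) and Häggblom (2026) found the exponential scale of the least singular value over square row submatrices of a Gaussian matrix, and Wen et al. (2026) treat other entry laws and redundant rows. These results concern one direction that is nearly orthogonal to many vectors. We need linearly many mutually orthogonal directions, and choosing each one conditions the matrix that remains.

Two known ideas help with this dependence. One is to study a random problem through a planted version with nearly the same law (Achlioptas & Coja-Oghlan, 2008; Krzakala & Zdeborová, 2009). The other is to hide a direction by matching Gaussian moments. Our polynomial moment correction and Hermite correlation estimate follow Diakonikolas et al. (2017; 2021). We add a second-moment analysis at exponentially small scales, and a way to pool the choices of many rows to shrink a single block.

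## 3 SETUP

Let $d=mr$ and $k\ge2$. Matrices are divided into $r\times r$ blocks, and $\mathrm{bnnz}_r$ counts the nonzero ones. For $\mathcal A=(A_1,\dots,A_k)\in\mathrm{Sym}_d(\mathbb R)^k$, define

$$
\mathcal E_B(\mathcal A)=\min_{Q\in O(d)}\ \min_{\substack{\widetilde A_a\in\mathrm{Sym}_d(\mathbb R)\\ \sum_a\mathrm{bnnz}_r(\widetilde A_a)\le B}}\frac{\sum_a\|Q^\top A_aQ-\widetilde A_a\|_F^2}{\sum_a\|A_a\|_F^2},
\qquad
C_{\rm sh}^{\varepsilon}(\mathcal A)=\min\{B:\mathcal E_B(\mathcal A)\le\varepsilon\}.
$$

Theorem 1 of Anonymous (2026) gives $C^0_{\rm sh}=B_*$ outside a null set. We call $\Delta=B_*-B$ the *deficit*.

A *Gaussian family* has independent standard normal coordinates in a Frobenius-orthonormal basis of $\mathrm{Sym}_d(\mathbb R)^k$. By chi-square concentration,

$$
kd^2/4\le\sum_a\|A_a\|_F^2\le2kd^2 \tag{1}
$$

with probability at least $1-2e^{-cm^2}$.

Throughout, $c,C>0$ depend only on $r$ and may change from line to line. In probability estimates, $O(\cdot)$ and "large" may also depend on $k$ and on the fixed parameters $\kappa,\zeta$ below. They never depend on the deficit or the precision. We write $\|\cdot\|$ for the operator norm and $P_W$ for the orthogonal projection onto $W$.

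## 4 OBSTRUCTION

We first give the error law at all deficits up to $m^2/2$, and then its leading constant for many actions.

### 4.1 CONNECTION GROWTH AT FINITE PRECISION

**Theorem 1** (Error below the exact count). *For every $r\ge1$ there are $0<c\le C$ with the following property. Fix $k\ge2$ and let $\mathcal A$ be a Gaussian family. With probability $1-O(m^{-2})$, simultaneously for all integers $1\le\Delta\le m^2/2$,*

$$
k^{-Cm^2/\Delta}\ \le\ \mathcal E_{B_*-\Delta}(\mathcal A)\ \le\ k^{-cm^2/\Delta}. \tag{2}
$$

*Proof sketch.* The lower bound is a union bound over discarded patterns and over a net of bases, taken modulo rotations inside units. For the upper bound, we fill part of the basis with eigenvectors of $A_1$. We choose the other units successively, so that each has many small blocks and the unused part of the family stays almost Gaussian. Section 5 describes the construction, and Appendices A–C give the full proof. □

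**Corollary 1** (Shared cost at a tolerance). *On the same event, for large $m$ and all $0<\varepsilon<k^{-3C}$,*

$$
\left\lfloor\frac{c\,m^2\log k}{\log(1/\varepsilon)}\right\rfloor\le B_*-C^\varepsilon_{\rm sh}(\mathcal A)\le\frac{C\,m^2\log k}{\log(1/\varepsilon)}.
$$

*Proof.* The error is nondecreasing in $\Delta$. It is zero at $\Delta=0$, by the eigenbasis of $A_1$, and it exceeds $\varepsilon$ at $\Delta=\lfloor m^2/2\rfloor$. Now solve each inequality in (2) for $\Delta$. □

For fixed $k$ and $r$, the main regimes compare as follows.

| Budget | Anonymous (2026) | Theorem 1 |
|---|---|---|
| $B_*-1$ | positive, $O(1/m)$ | $e^{-\Theta(m^2)}$ |
| critical, $(k-1)m^2$ | between $e^{-O(m)}$ and $O(1/m)$ | $e^{-\Theta(m)}$ |
| density $1-1/k-\delta$, with $0<\delta<1/(2k)$ | at least $e^{-O(1/\delta)}$ | $e^{-\Theta(1/\delta)}$ |

In particular, the error vanishes faster than every power of $\delta$ at the critical density. The earlier lower bound therefore cannot be improved to a polynomial in $\delta$.

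### 4.2 THE EXPONENT FOR MANY ACTIONS

Put

$$
\Psi=1+\frac2{r^2}\Big(1+\frac{m^2}{\Delta}\Big).
$$

**Theorem 2** (Leading constant). *For every $r\ge1$ and $0<\zeta<1/2$ there is $k_0$ such that the following holds for each fixed $k\ge k_0$. With probability $1-O(m^{-2})$, a Gaussian family satisfies*

$$
k^{-(1+\zeta)\Psi}\le\mathcal E_{B_*-\Delta}(\mathcal A)\le k^{-(1-\zeta)\Psi}
\qquad\text{for all integers }\ 36m/\zeta^2\le\Delta\le m^2/2 .
$$

*Proof sketch.* For large $k$, only a small fraction of the units need to be eigenvectors. The construction then uses nearly all of the entropy counted by the union bound. See Appendix C.2. □

**General real operators.** For $\mathcal A\in(\mathbb R^{d\times d})^k$, define $\mathcal E_B$ and $C^\varepsilon_{\rm sh}$ with arbitrary real approximants. Put $B_\circ=(k-1)m^2+m(m+1)/2$. Anonymous (2026) obtains the generic count $B_\circ$ for even $r$.

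**Theorem 3** (General real families). *Let $r\ge1$, $k\ge2$ and $m\ge4$. Every real family has $C^0_{\rm sh}\le B_\circ$, with equality outside a null set. For independent standard normal entries, Theorems 1 and 2 hold with $\mathcal E_{B_\circ-t}$ in place of $\mathcal E_{B_*-\Delta}$, where $t$ is an integer and $\Delta=2t$.*

The proof is in Appendix D.

## 5 COMPRESSION

We now describe the bases that attain the upper bounds. Call a set of blocks *$\sigma$-small* if the mean of their squared Frobenius norms is at most $2r^2\sigma^2$. A disjoint union of $\sigma$-small sets is $\sigma$-small.

### 5.1 REDUCTION TO ONE GAUSSIAN MATRIX

Write $m=p+q$ and pass to an eigenbasis of $A_1$. Place the lower-left $qr\times pr$ corners of $A_2,\dots,A_k$ side by side and multiply by $\sqrt2$. By independence and orthogonal invariance, the result $G$ is a standard Gaussian matrix. It has $q$ block rows and $(k-1)p$ block columns.

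**Proposition 1** (Reduction). *Let $1\le t\le m^2/2$ and assume (1). If, for some $R\in O(qr)$, the matrix $R^\top G$ has a $\sigma$-small set of at least $\binom q2+t$ blocks, then $\mathcal E_{B_*-2t}(\mathcal A)\le8\sigma^2/k$.*

*Proof.* Rotate the last $q$ units by $R$. The first action retains $\binom m2-\binom q2$ zero off-diagonal pairs. In the other actions, discard the $\binom q2+t$ lightest blocks of the small set and their transposes. At most $km^2-2\binom m2-2t=B_*-2t$ blocks remain. The discarded energy is at most $2r^2\sigma^2m^2$. Divide by $kd^2/4$. □

### 5.2 REMOVING ROWS

A QR factorization creates $\binom v2$ zero blocks in a wide matrix with $v$ block rows. We measure progress against this baseline.

Consider a randomized rule that reads a matrix $G$ with $v$ block rows and returns $R\in O(vr)$. It *removes $l$ rows with surplus $s$ at precision $\sigma$* if the following hold for standard Gaussian $G$.

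- **(R1)** With probability $1-O(lv^{-5})$, the first $l$ block rows of $R^\top G$ contain a $\sigma$-small set of $\binom v2-\binom{v-l}2+s$ blocks.
- **(R2)** The other block rows are within total variation distance $O(lv^{-5})$ of a standard Gaussian matrix.

Property (R2) allows such rules to be applied one after another.

**Proposition 2** (One row). *There are $K\ge1$ and $0<\kappa_0\le1/K$, depending only on $r$, with the following property. Fix $0<\kappa\le\kappa_0$ and let $w$ be large. Suppose $G$ has $w$ block rows and at least $w/\kappa$ block columns. If $1\le s\le2w$ and*

$$
(K\kappa)^{(w-1+s)/(r^2s)}\le\sigma\le1, \tag{3}
$$

*then one row can be removed with surplus $s$ at precision $\sigma$.*

*Proof sketch.* Plant a row with small blocks along a random frame, and adjust its other blocks to restore the Gaussian moments through degree 21. A second-moment calculation shows that the planted matrix is close to Gaussian. The rule samples the frame from its posterior law. □

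One row reaches only precision $e^{-O(w)}$ in this way. For deficits below order $m$, several rows must work together on each extra block.

**Proposition 3** (Pooling rows). *Fix $0<\kappa\le\kappa_0$, let $w$ be large, and let $4r\le g\le w/(12r)$. Suppose $G$ has $w+g$ block rows and at least $3(w+g)/\kappa$ block columns. If*

$$
\kappa^{wg/(50r^4)}\le\sigma\le1,
$$

*then $g+1$ rows can be removed with surplus $1$ at precision $\sigma$.*

*Proof sketch.* Use half of the columns to remove $g$ rows with no surplus. Two independent runs leave well-separated subspaces, except with probability exponentially small in $wg$. The other half of the columns then selects a run whose next row has one extra small block. Appendix B proves both propositions. □

## 6 CONCLUSION

For Gaussian families, the exact count $B_*$ is the endpoint of a precision law: giving up $\Delta$ connections costs an error of $k^{-\Theta(m^2/\Delta)}$. Three questions remain open. We do not know the exact exponent for fixed $k$. Our upper bounds are proved only for Gaussian families. Finally, the bases come from posterior sampling, and we give no polynomial-time way to find them.

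## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendices A–D contain the proofs and state the outside results that they use.

## A PROOF OF THE LOWER BOUNDS

### A.1 A NET FOR THE UNITS

Put $\nu=r^2\binom m2$. The following estimate is of the type proved by Szarek (1998).

**Lemma 1** (Net modulo rotations inside units). *For $0<\eta\le1$ there is $\mathcal N\subset O(d)$ with $|\mathcal N|\le e^{Cm^2}\eta^{-\nu}$ such that every coset $Q\,O(r)^m$ has an element within operator distance $\eta$ of $\mathcal N$.*

*Proof.* Let $\mathcal N$ consist of representatives of a maximal collection of cosets at pairwise distances greater than $\eta$. Maximality gives the covering property.

The compact manifold $O(r)$ contains at least $c\eta^{-r(r-1)/2}$ points at pairwise distances greater than $\eta$. Multiply $\mathcal N$ on the right by all block-diagonal matrices built from these points. The products are again more than $\eta$ apart. The group $O(d)$ has an $\eta/2$-net of size at most $2(1+4\pi/\eta)^{d(d-1)/2}$ (Anonymous, 2026, Lemma 8). Hence

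$$
|\mathcal N|\,\big(c\eta^{-r(r-1)/2}\big)^m\le2(1+4\pi/\eta)^{d(d-1)/2}.
$$

Finally, $d(d-1)/2-mr(r-1)/2=\nu$. □

### A.2 THE UNION BOUND

**Proposition 4** (Lower bound). *For large $m$ and each $1\le\Delta\le m^2/2$, with probability at least $1-e^{-cm^2}$,*

$$
\log(1/\mathcal E_{B_*-\Delta})\le\Psi\log k+C\,\frac{m^2}{\Delta}\log\log(8k).
$$

*Proof.* Call a set $\Omega$ of block positions $(a,i,j)$ a *pattern* if it is closed under transposition and has $m^2-m+\Delta$ or $m^2-m+\Delta+1$ elements. Every approximant of budget $B_*-\Delta$ vanishes on some pattern. Let $P_\Omega$ denote restriction to $\Omega$.

A pattern occupies at most $u=(m^2+\Delta+km)/2$ of the $M=km(m+1)/2$ unordered positions. For large $m$, the number of patterns is therefore at most

$$
\sum_{i\le u}\binom Mi\le k^u(1+1/k)^M\le k^{(m^2+\Delta)/2}e^{m^2}. \tag{4}
$$

To control rounding to the net, write $X\mathcal AY=(XA_aY)_a$ and set

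$$
\Xi=\max_\Omega\ \sup_{\|X\|,\|Y\|\le1}\|P_\Omega(X\mathcal AY)\|_F .
$$

For fixed $\Omega,X,Y$, the map $\mathcal A\mapsto P_\Omega(X\mathcal AY)$ is a linear contraction of rank at most $2d^2$. By Gaussian concentration, the norm of its value exceeds $\sqrt2d+x$ with probability at most $e^{-x^2/2}$.

The operator unit ball has a $1/4$-net of size at most $9^{d^2}$. By bilinearity, restricting $X$ and $Y$ to this net loses at most a factor $2$. A union bound with (4) now gives $\Pr(\Xi>\xi m)\le e^{-m^2}$, where $\xi=C\sqrt{\log k}\ge1$.

Let $0<\sigma\le1$. Suppose that $\Xi\le\xi m$ and that $\|P_\Omega(Q^\top\mathcal AQ)\|_F\le\sigma m$ for some $\Omega$ and $Q$. This norm is constant on $Q\,O(r)^m$. Lemma 1 with $\eta=\sigma/\xi$ thus gives $Q_0\in\mathcal N$ with

$$
\|P_\Omega(Q_0^\top\mathcal AQ_0)\|_F\le\sigma m+2\eta\,\Xi\le3\sigma m .
$$

For fixed $\Omega$ and $Q_0$, the left side is the norm of a standard Gaussian vector $Z$. Its dimension is at least $r^2|\Omega|/2\ge\nu+r^2\Delta/2$, so

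$$
\Pr(\|Z\|\le3\sigma m)\le e^{9m^2/2}\,\mathbb E\,e^{-\|Z\|^2/(2\sigma^2)}\le e^{9m^2/2}\sigma^{\nu+r^2\Delta/2}.
$$

Summing over patterns and net points bounds the probability of the supposed event by

$$
k^{(m^2+\Delta)/2}\,e^{Cm^2}\,\xi^\nu\,\sigma^{r^2\Delta/2}.
$$

Choose $\sigma$ so that this equals $e^{-m^2}$. Then $\sigma\le1$ and

$$
\log\frac1\sigma\le\frac1{r^2}\Big(1+\frac{m^2}\Delta\Big)\log k+C\frac{m^2}\Delta\log\log(8k).
$$

Outside the exceptional events, (1) gives $\mathcal E_{B_*-\Delta}\ge\sigma^2/(2kr^2)$, which is the claim. □

## B PLANTED ROWS

Throughout this appendix, $w$ is large and $\kappa\le\kappa_0$ is fixed. Put

$$
\alpha=\kappa^{1/r^2}.
$$

We decrease $\kappa_0$ finitely many times, depending only on $r$. In particular, we assume $\alpha\le1/225$.

### B.1 UNIFORM FRAMES

A *frame* is a matrix with $r$ orthonormal columns. We use two classical facts about a uniform frame $U$ in $\mathbb R^n$.

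- **(F1)** Let $\Pi$ be an orthogonal projection of rank $b$, with $r\le b\le n-r$. Then $\det(U^\top\Pi U)$ is distributed as a product of independent $\mathrm{Beta}\big(\frac{b-i}2,\frac{n-b}2\big)$ variables, $0\le i<r$ (Muirhead, 1982, Section 3.3).
- **(F2)** If $\Sigma$ is positive definite, then $\mathbb E\det(U^\top\Sigma U)^{-n/2}=(\det\Sigma)^{-r/2}$. This is the normalization of the matrix angular central Gaussian density (Chikuse, 1990).

For frames $U,U'$ and $0\le\lambda\le1$, put

$$
H=U^\top U',\qquad \Sigma_\lambda=I-(1-\lambda^2)H^\top H,\qquad J_\lambda=(\det\Sigma_\lambda)^{-r/2}.
$$

Then $1\le J_\lambda\le\min(J_0,\lambda^{-r^2})$. Call $U,U'$ *close* if $\|H\|^2>1-\alpha$. Close frames have $J_0\ge\alpha^{-1/2}$.

Call subspaces $W,W'$ of dimension $wr$ *separated* if $P_WP_{W'^\perp}$ has at least $2r$ singular values that are at least $1/w$.

**Lemma 2** (Overlap moments). *Let $U,U'$ be independent uniform frames in subspaces $W,W'$ of dimension $wr$, and let $0<\sigma\le1$. Then:*

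*(a) $\mathbb EJ_0^{w-2}\le w^C$ and $\mathbb Ee^{w\|H\|^2/4}\le C$.*

*(b) $\mathbb EJ_\sigma^w\le\sigma^{-r^2}$.*

*(c) If $W,W'$ are separated, then $\mathbb EJ_\sigma^w\le w^C$.*

*Proof.* We use

$$
\mathbb E\,\mathrm{Beta}(x,y)^{-u}=\frac{\Gamma(x-u)\Gamma(x+y)}{\Gamma(x)\Gamma(x+y-u)}\quad(u<x),
\qquad
c\,x^{r/2}\le\frac{\Gamma(x+r/2)}{\Gamma(x)}\le Cx^{r/2}\quad(x\ge\tfrac12).
$$

For (a), fix $U$. Let $\Pi$ project onto a $(w-1)r$-dimensional subspace of $W'$ orthogonal to $U$. Then $I-H^\top H\succeq U'^\top\Pi U'$. With $x_i=((w-1)r-i)/2$, (F1) gives

$$
\mathbb E\det(I-H^\top H)^{-u}\le C\prod_{i=0}^{r-1}\Big(\frac{x_i}{x_i-u}\Big)^{r/2},
\qquad 0\le u\le r(w-2)/2 .
$$

Here $x_i-u\ge1/2$. Take $u=r(w-2)/2$ for the first claim. For the second, take $u=w/4$ and use $e^{\|H\|^2}\le\det(I-H^\top H)^{-1}$.

For (b), apply (F2) to the compression of $I-(1-\sigma^2)UU^\top$ to $W'$. This gives

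$$
\mathbb E_{U'}J_\sigma^w=\det\big(I-(1-\sigma^2)U^\top P_{W'}U\big)^{-r/2}.
$$

The matrix on the right dominates $\sigma^2I$, which proves (b).

The same matrix dominates $U^\top P_{W'^\perp}U$. For separated subspaces, this in turn dominates $w^{-2}U^\top\Pi U$, where $\Pi$ is now a fixed projection of rank $2r$ in $W$. By (F1), $\mathbb E\det(U^\top\Pi U)^{-r/2}\le Cw^{r^2/2}$, since $(2r-i)/2-r/2\ge1/2$. This proves (c). □

### B.2 A ROW THAT MATCHES GAUSSIAN MOMENTS

Let $N\ge w/\kappa$ be the number of block columns. Fix an integer $z$ with $w-1\le z\le3w$ and a precision $0<\sigma\le1$. Put

$$
\theta=(z+w^{2/3})/N\le4\kappa,\qquad\tau=\max(\sigma,w^{-6}).
$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{r\times r}$. Let $f_\lambda$ be the density, relative to $\gamma$, of a block with independent $N(0,\lambda^2)$ entries.

There is a function $\psi$ with $\|\psi\|_\infty\le C$ such that $\phi=f_\tau-1-\psi$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $21$. Indeed, $\int_{\|x\|_F\le1}\pi\pi'\,d\gamma$ is an inner product on this finite-dimensional space of polynomials. The functional $\pi\mapsto\int\pi(f_\tau-1)\,d\gamma$ is bounded uniformly in $\tau\le1$. Take for $\psi$ its representing polynomial, multiplied by the indicator of the unit ball.

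Since $\int\psi\,d\gamma=0$, the function $h=1-\theta\psi/(1-\theta)$ is a probability density when $\kappa_0$ is small. It satisfies

$$
h\le e^{C\theta},\qquad\theta f_\tau+(1-\theta)h=1+\theta\phi. \tag{5}
$$

Draw $T\subset[N]$ by including each index independently with probability $\theta$, conditioned on $z\le|T|\le z+2w^{2/3}$. By the Chernoff bound, the conditioning event has probability at least $1-2e^{-cw^{1/3}}$. Let $S$ be a uniform $z$-subset of $T$. By symmetry, $S$ is a uniform $z$-subset of $[N]$. Define a density on block rows by

$$
F_{S,T}(X_1,\dots,X_N)=\prod_{i\in S}f_\sigma(X_i)\prod_{i\in T\setminus S}f_\tau(X_i)\prod_{i\notin T}h(X_i).
$$

Below, $(S',T')$ is an independent copy of $(S,T)$, and $G$ is standard Gaussian with $N$ block columns.

**Lemma 3** (Correlation of two plantings). *Fix frames $U,U'$ and put $\Lambda=\mathbb E_G[F_{S,T}(U^\top G)F_{S',T'}(U'^\top G)]$. There is $C_1=C_1(r)$ such that*

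$$
\Lambda\le e^{C_1w}J_\sigma^{|S\cap S'|}. \tag{6}
$$

*If $U,U'$ are not close, then*

$$
\mathbb E_{S,T,S',T'}\,\Lambda\le\big(1+O(w^{-11})\big)\exp\big(w\|H\|^{22}/8\big). \tag{7}
$$

*Proof.* For one block column $G_i$, write $\langle b,b'\rangle_H=\mathbb E[b(U^\top G_i)\,b'(U'^\top G_i)]$. Then $\Lambda$ is a product of $N$ such pairings. Gaussian conditioning gives

$$
\langle f_\lambda,b\rangle_H=\mathbb E\,b(Z),\qquad\text{where $Z$ has independent $N(0,\Sigma_\lambda)$ columns.} \tag{8}
$$

Since $\Sigma_\lambda\preceq I$, the density of $Z$ relative to $\gamma$ is at most $J_\lambda$. Thus $\langle f_\lambda,b\rangle_H\le J_\lambda$ for every probability density $b$. Exchanging the two arguments replaces $H$ by $H^\top$, which changes neither $J_\lambda$ nor $\|H\|$.

To prove (6), split the columns into three groups.

- Each column in $S\cap S'$ contributes at most $J_\sigma$.
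- There are at most $4w^{2/3}$ other columns in $T\cap T'$. Each has a factor $f_\tau$, so it contributes at most $J_\tau\le w^{6r^2}$.
- Each remaining column has a factor $h$, so it contributes at most $e^{C\theta}$.

Since $\theta N\le4w$, this proves (6).

Now suppose $\|H\|^2\le1-\alpha$. Then $\Sigma_\sigma\preceq\Sigma_\tau\preceq(1+w^{-12}/\alpha)\Sigma_\sigma$. Comparing the Gaussian densities in (8) gives

$$
\langle f_\sigma,b\rangle_H\le(1+w^{-12}/\alpha)^{r^2/2}\langle f_\tau,b\rangle_H\qquad(b\ge0),
$$

and likewise in the second argument. Replacing all $2z$ factors $f_\sigma$ by $f_\tau$ therefore costs a factor $1+O(w^{-11})$. So does dropping the conditioning on $|T|$ and $|T'|$. By (5),

$$
\mathbb E\Lambda\le\big(1+O(w^{-11})\big)\big(1+\theta^2\langle\phi,\phi\rangle_H\big)^N. \tag{9}
$$

Write $\phi=\sum_{j\ge22}\phi_j$ for the decomposition into Hermite components. Gaussian conditional expectation preserves the degree. In degree $j$ it acts by the $j$-th symmetric tensor power of the cross-covariance (Janson, 1997, Chapter 4). Hence

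$$
|\langle\phi,\phi\rangle_H|\le\sum_{j\ge22}\|H\|^j\|\phi_j\|_{L^2(\gamma)}^2,
$$

with equality when $H=\varrho I$, where $\varrho=\sqrt{1-\alpha}$. Since $\|H\|\le\varrho$, it follows that

$$
|\langle\phi,\phi\rangle_H|\le(\|H\|/\varrho)^{22}\langle\phi,\phi\rangle_{\varrho I}\le C\kappa^{-1/2}\|H\|^{22}.
$$

The last step uses $\langle f_\tau,f_\tau\rangle_{\varrho I}\le\alpha^{-r^2/2}=\kappa^{-1/2}$ and $\|1+\psi\|_\infty\le C$. Finally $\theta^2N\le16\kappa w$, so (9) gives (7) once $\kappa_0$ is small. □

Set $K=192e^{2C_1+2}$, and assume from now on that $\kappa_0\le K^{-2}$.

### B.3 THE SECOND MOMENT

A *prior* draws a subspace $W\subset\mathbb R^n$ of dimension $wr$, possibly with auxiliary variables, and then a uniform frame $U$ in $W$. We consider three cases.

- **(I)** $n=wr$ and $z=w-1+s$, where $1\le s\le2w$ and (3) holds.
- **(II)** $n=wr$ and $z=w-1$, with $\sigma\in(0,1]$ arbitrary.
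- **(III)** $z=w$, and two independent copies of $W$ fail to be separated with probability at most $\sigma^{r^2}$.

The *planted law* draws from the prior and draws $(S,T)$ independently. It then draws $G\in\mathbb R^{n\times Nr}$ with density $F_{S,T}(U^\top G)$ relative to the standard Gaussian law. Under the planted law, the blocks of $U^\top G$ indexed by $S$ are $\sigma$-small with probability at least $1-e^{-cw}$. The component of $G$ orthogonal to $U$ is exactly standard Gaussian, conditionally on the prior variables and $U^\top G$.

Case (II) needs a truncation. Let $G_S$ consist of the block columns in $S$, and let $\chi$ be the indicator of

$$
\|U^\top G_S\|_F\le w\sigma,\qquad s_{\min}(G_S)\ge w^{-12}. \tag{10}
$$

In cases (I) and (III), put $\chi=1$. With $U,U'$ drawn independently from the prior, define

$$
\widehat F(U,G)=\mathbb E_{S,T}\big[\chi\,F_{S,T}(U^\top G)\big],\qquad L(G)=\mathbb E_U\widehat F(U,G),
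$$

$$
D(G)=\mathbb E_{U,U'}\big[\widehat F(U,G)\widehat F(U',G)\mathbf 1_{\rm close}\big].
$$

**Lemma 4** (The planting is hidden). *In all three cases, a standard Gaussian $G$ satisfies $\mathbb EL=1-O(w^{-10})$ and $\mathbb E(L-1)^2=O(w^{-10})$. In case (II), also $\mathbb ED\le\alpha^{w/5}$.*

*Proof.* **First moment.** The mean $\mathbb EL$ is the planted probability that $\chi=1$, so only case (II) needs an argument. The first condition in (10) fails with probability at most $e^{-cw}$. The component of $G_S$ orthogonal to $U$ is a square Gaussian matrix of size $b=(w-1)r$. Its least singular value is at least $b^{-1/2}$ times the least distance from a column to the span of the others. Each such distance is the absolute value of a standard normal variable. So the second condition fails with probability at most $b^{3/2}w^{-12}=O(w^{-10})$.

**Pairs that are not close.** Put $y=w\|H\|^{22}/8$. Then $y\le w\|H\|^2/8$ and $y\le Cw^{-10}e^{w\|H\|^2/8}$. Therefore

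$$
e^y\le1+ye^y\le1+Cw^{-10}e^{w\|H\|^2/4}.
$$

By (7) and Lemma 2(a), these pairs contribute at most $1+O(w^{-10})$ to $\mathbb EL^2$. The remaining contribution is $\mathbb ED$. We split it according to $j=|S\cap S'|$ and apply (6).

**Close pairs with $j\le w/2$.** Here $J_\sigma^j\le\alpha^{w/4-1}J_0^{w-2}$. By Lemma 2(a), the total contribution is at most

$$
e^{C_1w}w^C\alpha^{w/4-1}\le\tfrac12\alpha^{w/5},
$$

provided $\kappa_0$ is small enough that $\alpha^{1/20}\le e^{-C_1-1}$.

**Close pairs with $j>w/2$.** By the choice of $K$,

$$
e^{C_1w}\Pr(|S\cap S'|=j)\le e^{C_1w}\binom zj\Big(\frac zN\Big)^j\le e^{C_1w}2^{3w}(3\kappa)^j\le e^{-w}(K\kappa)^j. \tag{11}
$$

In case (I), let $w\le j\le z$. Lemma 2(b), the bound $J_\sigma\le\sigma^{-r^2}$, and (3) give

$$
\mathbb EJ_\sigma^j\le\sigma^{-r^2(j-w+1)}\le(K\kappa)^{-z(j-w+1)/s}\le(K\kappa)^{-j}.
$$

The last step uses $z(j-w+1)\le js$, which is equivalent to $j\le z$. Jensen's inequality extends the final bound to $j<w$. By (11), these terms sum to at most $3we^{-w}$.

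In case (III), Lemma 2(b) and (c) give $\mathbb EJ_\sigma^j\le\mathbb EJ_\sigma^w\le1+w^C$.

In case (II), Lemma 2(a) gives $\mathbb EJ_\sigma^j\le w^C$ for $j\le w-2$. The only other value is $j=w-1$, where $S=S'$. Suppose (10) holds for both frames, and let $\Pi$ project onto the column space of $G_S$. Then $\|\Pi U\|$ and $\|\Pi U'\|$ are at most $w^{13}\sigma$. The projections $UU^\top$ and $I-\Pi$ both have rank $r$, so their distance equals $\|\Pi U\|$. The same holds for $U'$. Hence

$$
\|UU^\top-U'U'^\top\|\le2w^{13}\sigma. \tag{12}
$$

Only pairs satisfying (12) contribute. For them $\Sigma_\sigma\preceq5w^{26}\sigma^2I$, so $J_\sigma^{-1}\le w^C\sigma^{r^2}$. Lemma 2(b) now gives

$$
\mathbb E\big[J_\sigma^{w-1}\mathbf 1_{(12)}\big]\le w^C\sigma^{r^2}\,\mathbb EJ_\sigma^w\le w^C .
$$

Thus, in cases (II) and (III), the terms with $j>w/2$ sum to at most $w^Ce^{-w}(K\kappa)^{w/2}$. This is at most $\frac12\alpha^{w/5}$, because $K\kappa\le\kappa^{1/2}\le\alpha^{1/2}$.

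We have proved the bound on $\mathbb ED$, and also $\mathbb EL^2\le1+O(w^{-10})$ in every case. Combining this with the first moment finishes the proof. □

### B.4 REMOVING ONE ROW

Given $G$, the *posterior rule* samples from the prior reweighted by $\widehat F(U,G)/L(G)$. If $L(G)=0$, it uses the unweighted prior. In case (II), it also uses the unweighted prior when $L(G)<1/2$ or $D(G)>\alpha^{w/6}/4$.

**Lemma 5** (Posterior rule). *For standard Gaussian $G$, the joint law of $G$ and the output is within total variation distance $O(w^{-5})$ of their planted law. In case (II), for every fixed input $G$, two independent outputs are close with probability at most $\alpha^{w/6}$.*

*Proof.* Take densities relative to the product of the prior and the Gaussian law. Before the extra provision in case (II), the joint density is $\widehat F/L$, read as $1$ where $L=0$. Its $L^1$ distance from $\widehat F$ is $\mathbb E|L-1|=O(w^{-5})$. The $L^1$ distance from $\widehat F$ to the planted density is $1-\mathbb EL=O(w^{-10})$. By Lemma 4 and Markov's inequality, the extra provision applies with probability at most $O(w^{-10})+4\alpha^{w/30}$. This proves the first claim.

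In case (II), two reweighted outputs are close with probability $D/L^2\le\alpha^{w/6}$. Two uniform frames are close with probability at most $w^C\alpha^{(w-2)/2}\le\alpha^{w/6}$, by Lemma 2(a). □

*Full proof of Proposition 2.* Apply the posterior rule in case (I). Complete $U$ to an orthogonal matrix $R=[U,U_\perp]$ by a fixed measurable choice. Under the planted law, the first block row has a $\sigma$-small set of $w-1+s$ blocks with probability at least $1-e^{-cw}$, and $U_\perp^\top G$ is standard Gaussian. Lemma 5 gives (R1) and (R2). □

In the same way, case (II) removes one row with surplus $0$ at any precision. We call this the *neutral rule*.

Rules compose by applying each one, with fresh randomness, to the rows left by its predecessor. The outcome of all later rules depends only on those rows and on their own randomness. Replacing the rows by an exactly Gaussian matrix therefore changes the law of that outcome by at most the distance in (R2). By induction, failure probabilities and total variation errors add. Surpluses also add.

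### B.5 POOLING SEVERAL ROWS

**Lemma 6** (Independent runs separate). *Let $4r\le g\le w/(12r)$. Fix any matrix with $w+g$ block rows and at least $(w+g)/\kappa$ block columns. Apply the neutral rule $g$ times, and let $W$ be the orthogonal complement of the chosen frames. Two independent runs give separated subspaces with probability at least $1-\alpha^{wg/50}$.*

*Proof.* Fix the result $W$ of the first run. Let $\mathbb R^{(w+g)r}=W'_0\supset\dots\supset W'_g=W'$ be the subspaces of the second run, and let $u_j$ be the first column of its $j$-th frame. Put $\eta=\sqrt\alpha/5$. Say that step $j$ *escapes* if

$$
\operatorname{dist}\big(u_j,\ W^\perp+(W'_{j-1})^\perp\big)>\eta .
$$

Condition on the earlier steps. Since $u_j\in W'_{j-1}$, this distance equals the distance from $u_j$ to $E=P_{W'_{j-1}}W^\perp$. We have $\dim E\le gr\le w/12$. The unit ball of $E$ therefore has an $\eta$-net of size at most $(3/\eta)^{w/12}\le\alpha^{-w/12}$.

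Assign each unit vector within $\eta$ of $E$ to a net point within $2\eta$. Two vectors assigned to the same point are less than $\sqrt\alpha$ apart, so frames having them as first columns are close. Let $\pi$ be the conditional probability that step $j$ does not escape. Cauchy–Schwarz over the net points and Lemma 5 give

$$
\pi^2\alpha^{w/12}\le\alpha^{w/6},\qquad\text{that is,}\qquad\pi\le\alpha^{w/24}.
$$

If fewer than $2r$ steps escape, then at least $g/2$ steps do not. This has probability at most $2^g\alpha^{wg/48}\le\alpha^{wg/50}$.

Otherwise, let $V$ have as columns $2r$ escaping vectors $u_j$, in order. They are orthonormal and lie in $W'^\perp$. Each column of $P_WV$ is at distance more than $\eta$ from the span of the earlier columns. The product of the singular values of $P_WV$ is thus at least $\eta^{2r}$. Each is at most $1$, so each is at least $\eta^{2r}\ge1/w$. Since $P_WV=P_WP_{W'^\perp}V$, the subspaces are separated. □

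*Full proof of Proposition 3.* Split the block columns as $G=[G^{(1)},G^{(2)}]$, with at least $(w+g)/\kappa$ in each part. Given $G^{(1)}$, define a prior as follows. Run the neutral rule $g$ times on $G^{(1)}$ at precision $\sigma$, keep the chosen frames as auxiliary variables, and draw $U$ uniformly in the remaining subspace $W$.

The hypothesis on $\sigma$ says that $\alpha^{wg/50}\le\sigma^{r^2}$. By Lemma 6, this prior is in case (III) for every value of $G^{(1)}$. Apply its posterior rule to $G^{(2)}$. Let $R$ consist of the $g$ selected frames, then $U$, then a basis of the orthogonal complement of $U$ in $W$.

By Lemma 5, up to total variation $O(w^{-5})$, we may analyze the following experiment. The neutral rules run on a Gaussian $G^{(1)}$ without reweighting by $G^{(2)}$. In the basis of $W$ that they produce, $U$ is uniform and independent of all earlier variables. Finally, $G^{(2)}$ is planted along $U$.

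In this experiment, with probability $1-O(gw^{-5})$, the first $g$ rows have surplus $0$ in $G^{(1)}$ and the next row has a $\sigma$-small set of $w$ blocks in $G^{(2)}$. The total surplus is $1$, which proves (R1).

The part of $G^{(1)}$ in $W$ is within $O(gw^{-5})$ of Gaussian. This remains true after the independent frame $U$ is removed. The remaining part of $G^{(2)}$ is exactly Gaussian and independent of it. This proves (R2). □

## C PROOFS OF THE ERROR LAWS

The lower bounds in Theorems 1 and 2 follow from Proposition 4 and a union bound over $\Delta$. Indeed,

$$
\frac{2m^2}{r^2\Delta}\le\Psi\le\frac{4m^2}{\Delta},
$$

and $\log\log(8k)/\log k$ is bounded for $k\ge2$ and tends to zero.

For the upper bounds, put $t=\lceil\Delta/2\rceil$, so that $\mathcal E_{B_*-\Delta}\le\mathcal E_{B_*-2t}$. Suppose that successive rules remove rows from the matrix $G$ of Section 5.1 with total surplus at least $t$ at precision $\sigma$. Suppose also that the number of remaining rows stays of order $m$. Finish with a QR factorization of the remaining rows. The resulting matrix has a $\sigma$-small set of at least $\binom q2+t$ blocks. By Proposition 1,

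$$
\mathcal E_{B_*-\Delta}\le8\sigma^2/k\qquad\text{with probability }1-O(m^{-4}). \tag{13}
$$

A union bound over $\Delta$ gives probability $1-O(m^{-2})$. It remains to choose the rules.

### C.1 ALL DEFICITS

*Full proof of Theorem 1.* Put $\kappa=\kappa_0/k$, so that $K\kappa\le1/k$. Let $q$ be the largest integer at most $\kappa_0m/12$ for which $p=m-q$ is even. For large $m$, the matrix $G$ has $(k-1)p\ge km/4\ge3q/\kappa$ block columns. We remove at most $\ell=\lfloor q/(24r)\rfloor$ rows, so $w\ge q/2$ in every application below.

If $t\le\ell/(4r+1)$, put $g=\lfloor\ell/t\rfloor-1$. Then

$$
\max\{4r,\ell/(2t)\}\le g\le w/(12r).
$$

Apply Proposition 3 a total of $t$ times, with $\sigma=k^{-qg/(100r^4)}$.

If $\ell/(4r+1)<t\le\ell q$, put $s=\lceil t/\ell\rceil$. Then $s\le q\le2w$ and $s\le(4r+2)t/\ell$. Apply Proposition 2 a total of $\ell$ times, with $\sigma=k^{-q/(2r^2s)}$.

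In both cases the surplus is at least $t$, and $\sigma\le k^{-c_1m^2/t}$ for some $c_1=c_1(r)>0$. Choose $c_2=c_2(r)>0$ with $c_2\le c_1/2$ and $c_2m^2\le\ell q$ for large $m$. If $t\le c_2m^2$, then (13) gives

$$
\mathcal E_{B_*-\Delta}\le k^{2-2c_1m^2/t}\le k^{-c_1m^2/t}.
$$

If $t>c_2m^2$, use any basis. Discard the $\binom m2+t\le3m^2/4$ lightest of the $k\binom m2$ off-diagonal pairs. For large $m$,

$$
\mathcal E_{B_*-\Delta}\le1.6/k\le k^{-1/4}\le k^{-c_2m^2/(4t)}.
$$

Since $t\le\Delta$, the upper bound in (2) follows. □

### C.2 MANY ACTIONS

*Full proof of Theorem 2.* Put

$$
\beta=\zeta/6,\qquad p=2\lceil\beta m/2\rceil,\qquad q=m-p,\qquad\kappa=\frac2{\beta k},\qquad y=\frac{\Delta}{(1-3\beta)m^2}\le1 .
$$

For large $k$ we have $\kappa\le\kappa_0$, and $G$ has $(k-1)p\ge m/\kappa$ block columns. For $w=q,q-1,\dots,p+1$, we remove one row with surplus $s_w=\lceil yw\rceil$. For large $m$,

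$$
\sum_ws_w\ge y\,\frac{(q-p)(m+1)}2\ge\frac\Delta2 .
$$

The sum is an integer, so it is at least $t$.

Since $\Delta\ge m/\beta^2$ and $w\ge\beta m$, we have $yw\ge1/\beta$. Hence $s_w\le(1+\beta)yw$, and for large $m$,

$$
\frac{w-1+s_w}{s_w}\ge1+(1-5\beta)\frac{m^2}\Delta=:x .
$$

Proposition 2 therefore applies to every one of these rows with $\sigma=(K\kappa)^{x/r^2}$. By (13),

$$
\log\frac1{\mathcal E_{B_*-\Delta}}\ge\log\frac k8+\frac{2x}{r^2}\log\frac{\beta k}{2K}\ge(1-5\beta)\,\Psi\log\frac{\beta k}{8K}\ge(1-\zeta)\,\Psi\log k,
$$

once $k$ is large in terms of $r$ and $\zeta$. □

## D GENERAL REAL FAMILIES

When $r$ is odd, a real operator need not have an invariant subspace of dimension $r$. We therefore group the units in pairs, and spend the rotation inside each pair on a second action.

**Lemma 7** (Paired units). *Let $p$ be even, $4\le p\le m$, and $q=m-p$. Every real family has an orthonormal basis in which at least $\binom m2-\binom q2$ blocks vanish and remain zero under all rotations of the last $q$ units. These blocks lie in $A_1$ or in the leading $pr\times pr$ corner of $A_2$. For independent standard normal entries, the lower-left $qr\times pr$ corners of $A_2,\dots,A_k$ in this basis are independent standard Gaussian matrices.*

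*Proof.* Every real operator in dimension at least two has an invariant plane. Applying this to successive quotients gives nested invariant subspaces of $A_1$ of dimensions $2r,4r,\dots,pr$. Take an adapted orthonormal basis and group the first $p$ units in consecutive pairs.

Block $(i,j)$ of $A_1$ now vanishes whenever $i>j$, $j\le p$, and $i,j$ are not in the same pair. This gives $\binom m2-\binom q2-p/2$ zero blocks. They are preserved by rotations inside the pairs and by rotations of the last $q$ units.

Rotate the first two pairs by a singular value decomposition of the $2r\times2r$ submatrix of $A_2$ with rows in pair 2 and columns in pair 1. This creates two zero blocks. For each later pair, apply a QR factorization to the $2r\times r$ submatrix of $A_2$ with rows in that pair and columns in unit 1. Each creates one more zero block, for a total of $p/2$.

The first basis depends only on $A_1$. The later rotations depend only on the leading corner of $A_2$ in that basis. Independence and orthogonal invariance give the last claim. □

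*Full proof of Theorem 3.* Apply Lemma 7 with $p$ the largest even integer at most $m$. Then $q\le1$, so $C^0_{\rm sh}\le km^2-\binom m2=B_\circ$.

The generic lower bound is the dimension count of Anonymous (2026), which does not use parity. The families that have a given support of $B$ blocks in some basis form a smooth image of a vector bundle over $O(d)/O(r)^m$. Its dimension is $r^2B+\nu$, which is less than $kd^2$ when $B<B_\circ$. The finite union of these images is a null set.

Now take independent standard normal entries and put $\Delta=2t$. Estimate (1) still holds. In Appendix A, let a pattern be any set of $\binom m2+t$ of the $km^2$ block positions. There are at most $k^{m^2/2+t}(1+1/k)^{km^2}$ patterns, so the bound (4) holds. Each pattern has dimension $\nu+r^2\Delta/2$. The proof of Proposition 4 is otherwise unchanged.

For the upper bounds, form $G$ from the corners in Lemma 7, without the factor $\sqrt2$. Both choices of $p$ in Appendix C are even. Discarding $\binom q2+t$ small blocks leaves at most $B_\circ-t$ blocks and loses energy at most $2d^2\sigma^2$. Thus (13) holds for $\mathcal E_{B_\circ-t}$.

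Finally, discarding the $\binom m2+t$ lightest of all $km^2$ blocks gives error at most $3/(4k)$. This replaces the last estimate in Appendix C.1. The rest of Appendix C applies unchanged. □
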